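\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,theorem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{A Nearly Tight Upload--Download Tradeoff for Feasible Set Privacy with Two Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client and a server hold feasible sets of sizes $P_1,P_2\le 0.9K$ in an alphabet of size $K$. The server's set is replicated in two non-colluding databases. The client wants the best common element under a public objective, with information theoretic privacy. For every download $D$ between $\mathrm{polylog}\,K$ and a small constant times $\min(P_1,P_2)$, we show that the least upload is $\min\{K,P_1P_2/D\}$, up to factors polylogarithmic in $K$. Here a scheme may have a small constant leakage and failure probability, but never returns a wrong solution. The same tradeoff holds for bounded-error computation of the intersection cardinality, and for the threshold test when the threshold is not extreme and $P_1+P_2\le0.9K$. The converse covers nonlinear schemes with any number of rounds, and can be nearly quadratic in the length of both inputs together. For optimization with wrong outputs allowed, we prove a weaker converse that is still nearly tight at polylogarithmic download. For sets of constant density, we show that the cardinality protocol of Meel and Ulukus has order-optimal upload.
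\end{abstract}

\section{Introduction}

In distributed optimization with feasible set privacy, two agents minimize a public function over the intersection of their private feasible sets. Meel and Ulukus \cite{MU} formulated this problem with information theoretic privacy, building on symmetric private information retrieval (SPIR) \cite{SJ} and private set intersection (PSI) \cite{WBU}. One agent, the client, queries non-colluding databases that store the set of the other agent, the server. Their main primitive, CarPSI, returns the size of an intersection with a download of two symbols. From it they build an optimization scheme and a threshold PSI (ThPSI) scheme.

The short download of CarPSI has a price. Each query is as long as the alphabet, however small the sets are. The follow-up work \cite{MU2} counts this cost: $K$ symbols are uploaded for each symbol downloaded. The question is whether this is inherent. Can a client holding a list of $P$ identifiers send queries about as long as its list and receive a short answer? With computational privacy it can, by using distributed point functions \cite{BGI}.

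We show that with two databases and information theoretic privacy it cannot. Let the sets have sizes $P_1,P_2\le0.9K$, and let the download $D$ be at most a small constant times $\min(P_1,P_2)$. Then the upload satisfies
\begin{align}\label{eq:main}
U=\Omega\big(\min\{K,\;P_1P_2/D\}\big).
\end{align}
Thus, either the upload is comparable to an incidence vector, or $UD$ is at least of the order of the number of pairs of elements. We prove \eqref{eq:main} for optimization schemes that never return a wrong solution, and for bounded-error schemes for the cardinality and for a range of thresholds. We also give schemes that attain it up to polylogarithmic factors.

The closest converses come from two-server private information retrieval (PIR) \cite{CGKS}. They treat linear schemes \cite{GKST}, one-bit answers \cite{BFG}, and general one-round schemes \cite{KdW,WdW}. For the last class, an $n$-bit database requires $U=\Omega(n/2^{D})$ \cite{WdW}. That argument turns the answers into a quantum encoding of the database, and \cite{BRdW} extends the encoding bound to parities of many bits. An encoding bound cannot exceed the description length of the database, here at most $P_2\log K$. In contrast, \eqref{eq:main} can be nearly the square of this length.

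One-round schemes are also instances of homomorphic secret sharing \cite{BGILT}, whose download rate is studied in \cite{FIKW}. We know of no earlier upload bound that is superlinear in the total input length and allows arbitrary decoding of long answers, or interaction.

A quadratic bound has recently appeared in matrix rigidity. Alman \cite{Alman} showed that the $N\times N$ Walsh--Hadamard matrix differs in a constant fraction of entries from every matrix of rank at most $(\log^2N)/80$ over $\mathbb{F}_3$; see \cite{CharRigid} for other finite fields. Low-rank approximations correspond to the special schemes that additively share an encoding of the client's input. Our use of high moments is related in spirit to that line of work. It needs no algebraic structure in the scheme, because privacy alone lets us join many executions into a random walk on transcripts.

\section{System Model}

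The alphabet is $[K]$. The client $E_1$ holds $\cP_1\subseteq[K]$ and the server $E_2$ holds $\cP_2\subseteq[K]$. The sizes $P_1,P_2$ are public. Throughout, $P_1,P_2\le0.9K$, $P=\min(P_1,P_2)$, and logarithms are to base $2$. The client wants one of three outputs $o$.
\begin{itemize}
\item OPT: the minimizer of a public function $f$ over $\cP_1\cap\cP_2$, which is promised to be non-empty.
\item CAR: the cardinality $M=|\cP_1\cap\cP_2|$.
\item TH$_t$: whether $M\ge t$. This is the test with which ThPSI begins.
\end{itemize}
Ties in OPT are broken by a public order. After relabeling the alphabet, its output is $\min(\cP_1\cap\cP_2)$. A scheme that returns all minimizers, as in \cite{MU}, also determines this output, so our converses apply to it.

Two databases store $\cP_2$. Database $n\in\{1,2\}$ has randomness $\mathcal{S}_n$. The pair $\mathcal{S}=(\mathcal{S}_1,\mathcal{S}_2)$ may be arbitrarily correlated, and is independent of the sets and of the client's randomness.

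A scheme runs for any number of steps. In each step, the client chooses a database and a query, using its set, its randomness and all earlier answers. The answer of database $n$ is a function of $\cP_2$, $\mathcal{S}_n$ and the queries it has received. Let $\tau_n$ be the transcript of database $n$. Each message belongs to a prefix-free set of non-empty binary strings, determined by the earlier part of that transcript. The integers $U$ and $D\ge1$ bound the total number of query bits and answer bits in every execution. At the end, the client outputs an estimate $\hat{o}$, or the failure symbol $\bot$.

An \emph{$\epsilon$-scheme} satisfies the following on all valid inputs.
\begin{itemize}
\item {[reliability]} $\PP(\hat{o}\ne o)\le\epsilon$.
\item {[$E_1$ privacy]} For each $n$ and $\cP_2$, the distributions of $(\tau_n,\mathcal{S}_n)$ under any two choices of $\cP_1$ are within total variation distance $\epsilon$.
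\item {[$E_2$ privacy]} For each $\cP_1$, the distributions of the client's view under any two choices of $\cP_2$ that give the same $o$ are within total variation distance $\epsilon$.
\end{itemize}
A scheme is \emph{exact} if $\hat{o}\in\{o,\bot\}$ always. The case $\epsilon=0$ corresponds to the perfect reliability and nominal leakage required in \cite{MU}. Note that $\tau_n$ includes the number of queries that database $n$ receives.

\section{Main Results}

In Theorems~\ref{thm:opt}--\ref{thm:err}, $c>0$ is an absolute constant and $\epsilon\le1/50$. Their proofs do not use $E_2$ privacy.

\begin{theorem}\label{thm:opt}
Every exact $\epsilon$-scheme for OPT with $D\le cP$ has
\begin{align}\label{eq:opt}
U\ge c\min\Big\{K,\frac{P_1P_2}{D}\Big\}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:car}
Let $D\le cP$.

(a) Every $\epsilon$-scheme for CAR has
\begin{align}\label{eq:car}
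U\ge cK\log\Big(1+\frac{P_1P_2}{KD}\Big).
\end{align}

(b) If $P_1+P_2\le0.9K$ and $D/c\le t\le P/2$, then every $\epsilon$-scheme for TH$_t$ satisfies \eqref{eq:opt}.
\end{theorem}

\begin{theorem}\label{thm:err}
Every $\epsilon$-scheme for OPT with $D^4\le cP$, exact or not, has
\begin{align}
U\ge c\min\Big\{\frac{K}{D^2},\frac{P_1P_2}{D^4}\Big\}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:ach}
Each of the three tasks has the following schemes.

(a) A $0$-scheme with $U=O(K\log^2K)$ and $D=O(\log^2K)$.

(b) For each $0<\epsilon\le1/2$ and integer $1\le G\le P$, an $\epsilon$-scheme with
\begin{align}
U=O\Big(\ell^5\,\frac{P_1P_2}{G}\Big),\qquad D=O(\ell^3G),
\end{align}
where $\ell=\lceil\log(K/\epsilon)\rceil$. It has perfect $E_1$ privacy, and for OPT it is exact.
\end{theorem}

Taking $G$ proportional to $D/\ell^3$ gives the tradeoff.

\begin{corollary}
Let $\epsilon=1/50$ and $C\log^3K\le D\le cP$, where $C$ is a large absolute constant. Up to a factor $O(\log^8K)$, the least upload is $\min\{K,P_1P_2/D\}$ for exact OPT, for CAR, and for TH$_t$ under the conditions of Theorem~\ref{thm:car}(b).
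\end{corollary}

\begin{remark}
Let $P_1=P_2=P$ and $K=P^2$. Both sets together are described by $O(P\log P)$ bits. Yet any scheme for OPT or CAR with polylogarithmic download uploads $P^2/\mathrm{polylog}\,P$ bits, even if it may return wrong outputs with probability $1/50$.
\end{remark}

\begin{remark}
In \cite{MU}, the condition $P_1+P_2>K$ is used to ensure feasibility. Under it, Theorems~\ref{thm:opt} and \ref{thm:ach}(a) determine the upload for $\epsilon=0$ as well: it lies between $cK$ and $O(K\log^2K)$ for all $C\log^2K\le D\le cP$. Further, if $P_1,P_2\ge0.1K$, then \eqref{eq:car} gives $U=\Omega(K\log K)$ whenever $D\le K^{0.99}$. Hence CarPSI has order-optimal upload, including the factor due to its field size.
\end{remark}

\begin{remark}
The converses need some restriction on $D$. With the PIR scheme of \cite{DG}, the client can privately look up each of its elements at a total cost of $P_1K^{o(1)}$.

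They also need the restriction to two databases, as standard polynomial PIR \cite{WY} shows. With three databases, the client writes each element as a pair of unit vectors of length $\lceil\sqrt{K}\rceil$ and shares these along random lines over a prime field of size larger than $K$. Each database evaluates the bilinear form given by $\cP_2$ and sums over the elements. The three sums interpolate to $M$, with $U=O(P_1\sqrt{K}\log K)$ and $D=O(\log K)$. For $P_1=K^{1/4}$ and $P_2=K/2$, this is far below \eqref{eq:car}.
\end{remark}

\section{Motivating Example}

This section is informal and is not used in the proofs. Let both sets have $P$ elements from a very large alphabet, and suppose the client wants only the parity of $M$. The agents can hash their sets into $100P^2$ cells, so that a false match is unlikely, and run CarPSI modulo $2$. The download is two bits and the queries have $O(P^2)$ bits.

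Could a better encoding be shorter? Suppose the queries are $r$ and $r+a(\cP_1)$, with $r$ uniform in $\mathbb{F}_2^u$, and the estimate is $a(\cP_1)^Tb(\cP_2)$. Draw the sets at random from an alphabet of size $P^2/\lambda$, so that they share about $\lambda$ elements. Now take $n$ independent client sets, where $n$ is a small constant times $P/\lambda$. These sets are mostly disjoint. Hence the sum of their $n$ true parities has bias only $e^{-\Omega(\lambda n)}$.

If $u\ll nP$, the sets remain mostly disjoint after conditioning on the event that their encodings sum to zero. On this event the $n$ estimates sum to zero. So the number of wrong estimates has a parity with bias $e^{-\Omega(\lambda n)}$. But an error rate $\epsilon$ should leave it a bias of at least $(1-2\epsilon)^n$. For a large constant $\lambda$, this forces $u=\Omega(nP)=\Omega(P^2)$.

In a general scheme there are no encodings to add. Section~\ref{sec:conv} replaces a zero sum by a closed walk on transcripts. Each step loses a factor $2^{O(D)}$ in bias, so we take $\lambda$ proportional to $D$.

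\section{Achievable Scheme}

We use the following case of \cite{BGW}. Three parties joined by private channels can evaluate a Boolean circuit with $s$ inputs and gates, without error, by exchanging $O(s)$ bits on a fixed schedule. Only a designated party receives the output. The view of each party has a distribution determined by its own input and output. Our parties are the client and the two databases. Messages between the databases are encrypted with one-time pads from their common randomness and relayed by the client.

\subsubsection{Inner Products Followed by a Circuit}
Let the client hold vectors $a_i$ and the databases hold vectors $b_i$, over $\mathbb{Z}_q$ or $\mathbb{F}_q$ with $q$ a power of $2$. As in CarPSI, the client sends a fresh uniform vector $r_i$ to database 1 and $r_i+a_i$ to database 2. The databases compute $r_i^Tb_i$ and $(r_i+a_i)^Tb_i$. They do not return these values, but input them to a circuit. The circuit subtracts them and gives the client a prescribed function of the products $a_i^Tb_i$. Each database learns nothing about the $a_i$, and the client learns only the value of the function.

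\subsubsection{Counting by Hashing}
We apply the count-min estimator \cite{CM} separately in $G$ groups. Let
\begin{align}
L=\lceil\log(12G/\epsilon)\rceil,\quad n_i=\lceil6P_i/G\rceil+L,\quad R=2n_1n_2.
\end{align}
A \emph{seed} consists of independent uniformly random maps $h_0:[K]\to[G]$ and $h_1,\ldots,h_L:[K]\to[R]$. For $\mathcal{X}\subseteq\cP_1$, let $N_{i,j}(\mathcal{X})$ count the pairs $(u,v)\in\mathcal{X}\times\cP_2$ with $h_0(u)=h_0(v)=i$ and $h_j(u)=h_j(v)$. This is an inner product of two histograms of length $R$. Define
\begin{align}\label{eq:est}
\widehat{M}(\mathcal{X})=\sum_{i=1}^G\min_{j\in[L]}N_{i,j}(\mathcal{X})\;\ge\;|\mathcal{X}\cap\cP_2|.
\end{align}

Call the seed \emph{good} if, in each group, some $h_j$ separates all pairs of distinct elements $u\in\cP_1$, $v\in\cP_2$ of that group. A good seed gives equality in \eqref{eq:est} for every $\mathcal{X}$.

By the Chernoff bound, a given group contains more than $n_i$ elements of $\cP_i$ with probability at most $2^{-L}$. If neither set exceeds its limit, each $h_j$ separates all pairs with probability at least $1/2$. So the seed is bad with probability at most $3G2^{-L}\le\epsilon/4$.

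As in \cite{Newman}, Hoeffding's inequality and a union bound over at most $4^K$ inputs give a fixed list of $O(K/\epsilon^2)$ seeds, of which at most a fraction $\epsilon/2$ is bad for any input. The client picks one uniformly and announces it with $O(\ell)$ bits.

\subsubsection{Proof of Theorem~\ref{thm:ach}}
Work modulo $q=2^{\lceil2\log K\rceil}$, which exceeds every $N_{i,j}$. A circuit of size $O(GL\log q)=O(\ell^2G)$ computes $\widehat{M}(\mathcal{X})$ or compares it with a threshold. One evaluation therefore downloads $O(\ell^2G)$ bits and uploads $O(GLR\log q)=O(\ell^4P_1P_2/G)$ bits. A single evaluation solves CAR or TH$_t$.

For OPT, let $\mathcal{X}_r$ consist of the $r$ smallest elements of $\cP_1$. The condition $\widehat{M}(\mathcal{X}_r)>0$ is monotone in $r$ and holds at $r=P_1$. The client finds the least such $r$ by binary search, padded to exactly $\lceil\log P_1\rceil$ evaluations. Let $u$ be the $r$th smallest element of $\cP_1$. By \eqref{eq:est}, no smaller element is common to both sets.

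It remains to check whether $u\in\cP_2$. Embed the alphabet in a field of size $2^{\lceil\log K\rceil}$. Take the inner product of $(1,u,\ldots,u^{P_2})$ with the coefficient vector of $\prod_{v\in\cP_2}(z-v)$, and reveal only whether it is zero. This uploads $O(\ell P_2)$ bits and downloads $O(\ell)$ bits. The client outputs $u$ if the product is zero, and $\bot$ otherwise. The scheme is exact, and succeeds whenever the seed is good.

The schedule is fixed and the seed is independent of $\cP_1$, so $E_1$ privacy is perfect. For a good seed, every value revealed to the client is determined by $\cP_1$ and $o$. Given two server sets with the same output, the seed is good for both with probability at least $1-\epsilon$. This gives $E_2$ privacy and proves (b).

For (a), use $G=L=1$, $R=K$ and the identity map as $h_1$. This seed is always good. \hfill$\blacksquare$

\section{Converse}\label{sec:conv}

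Fix an $\epsilon$-scheme with $\epsilon\le1/50$, and write
\begin{align}
V=U+D+1,\qquad\Gamma=100\cdot4^D.
\end{align}
Each database has fewer than $2^V$ possible transcripts.

\subsubsection{Hard Instances}
Let $\lambda\ge1$ be an integer and let $0<\theta\le1/4$, with
\begin{align}\label{eq:room}
\lambda/\theta^2\le10^{-5}P.
\end{align}
We choose integers $p,B$, and set $k=pB$, so that
\begin{gather}
p\ge24\lambda/\theta,\qquad B\ge60/\theta,\label{eq:low}\\
p\le P_1/4,\qquad2\lambda B\le P_2/4,\qquad k\le K/40,\label{eq:up}\\
k\ge\tfrac{1}{128}\min\{K,P_1P_2/\lambda\}.\label{eq:k}
\end{gather}
By \eqref{eq:room}, the least integers satisfying \eqref{eq:low} satisfy \eqref{eq:up}. Double $p$ or $B$ for as long as \eqref{eq:up} is preserved. At the end, either $k>K/80$, or both $p>P_1/8$ and $B>P_2/(16\lambda)$. This gives \eqref{eq:k}. Put $\rho=\lambda/p$, and note that $\rho\le1/96$ and $B\ge240$.

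Split $[k]$ into $p$ blocks of $B$ cells. Let $X$ contain one independent uniform cell from each block. Independently, let $Y$ contain each cell of $[k]$ with probability $\rho$, independently across cells. Then
\begin{align}
Z=|X\cap Y|\sim\mathrm{Bin}(p,\rho),\qquad\E Z=\lambda.
\end{align}
Call a value $y$ \emph{admissible} if $|y|\le2\lambda B$. By the Chernoff bound, $Y$ is inadmissible with probability at most $e^{-\lambda B/3}\le e^{-80}$. The same holds given $Z=z$ for any $z\le\lambda$, since then $|Y|\sim z+\mathrm{Bin}(k-p,\rho)$ has mean at most $\lambda B$.

Fix sets $F_1,F_2\subseteq[K]\setminus[2k]$ of sizes $P_1-p$ and $P_2-2\lambda B$. For OPT and CAR, choose them to intersect. For TH$_t$, choose $|F_1\cap F_2|=t-\lambda$, which is possible when $\lambda\le t\le P/2$ and $P_1+P_2\le0.9K$. For a value $x$ of $X$ and an admissible $y$, run the scheme on
\begin{align}
\cP_1&=x\cup F_1,\nonumber\\
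\cP_2&=y\cup\{k+1,\ldots,k+2\lambda B-|y|\}\cup F_2.
\end{align}
These are valid inputs. We have $M=Z+|F_1\cap F_2|$, and the output of OPT lies outside $[k]$ if and only if $Z=0$.

\subsubsection{From Privacy to a Bilinear Form}
The first lemma is an interactive version of the passage from PIR to smooth codes \cite{KT,GKST}. With interaction, the distribution of the queries depends on $y$. The lemma provides reference measures that do not.

\begin{lemma}\label{lem:smooth}
Let $\phi$ map the client's outputs to the complex unit disc. There are events $\mathcal{E}_x$, each of probability at least $0.94$ on input $(x,y)$ for every admissible $y$, such that
\begin{align}\label{eq:g}
g(x,y):=\E\big[\phi(\hat{o})\mathbf{1}_{\mathcal{E}_x}\big]
=\Gamma\,\E_{\mathcal{S}}\big[u_{y,\mathcal{S}}^TA_xv_{y,\mathcal{S}}\big].
\end{align}
Here $u_{y,\mathcal{S}}$ and $v_{y,\mathcal{S}}$ are $0/1$ vectors indexed by $\tau_1$ and $\tau_2$. The matrices $A_x$ satisfy
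\begin{align}\label{eq:sums}
\sum_{\tau_2}|A_x(\tau_1,\tau_2)|&\le\nu_1(\tau_1),\nonumber\\
\sum_{\tau_1}|A_x(\tau_1,\tau_2)|&\le\nu_2(\tau_2),
\end{align}
for fixed probability distributions $\nu_1,\nu_2$.
\end{lemma}

\emph{Proof:}
Consider pairs of transcripts with at most $U$ query bits and $D$ answer bits in total. Let $c_x(\tau_1,\tau_2,\hat{o})$ be the probability that the client, when fed the answers in $\tau_1,\tau_2$, sends exactly the queries in them and stops with output $\hat{o}$. Let $u_{y,\mathcal{S}}(\tau_1)$ indicate that the answers in $\tau_1$ are those that database 1 would give. Define $v_{y,\mathcal{S}}$ likewise. Given $\mathcal{S}$, the probability of $(\tau_1,\tau_2,\hat{o})$ is
\begin{align}\label{eq:factor}
c_x(\tau_1,\tau_2,\hat{o})\,u_{y,\mathcal{S}}(\tau_1)\,v_{y,\mathcal{S}}(\tau_2).
\end{align}

For fixed client randomness, the answer strings of complete runs form a prefix-free set of strings of length at most $D$. Hence $c_x$ has total mass at most $2^D$. Let $\nu_{n,x}$ be the $\tau_n$-marginal of $2^{-D}c_x$. Fix any $x_0$, and choose probability distributions $\nu_n\ge\nu_{n,x_0}$. Let $\mathcal{E}_x$ be the event that
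\begin{align}\label{eq:event}
\nu_{n,x}(\tau_n)\le100\cdot2^D\nu_n(\tau_n),\qquad n=1,2.
\end{align}

The transcripts $\tau_n$ that violate \eqref{eq:event} have $\nu_n$-measure at most $2^{-D}/100$. By \eqref{eq:factor}, they have probability at most $0.01$ on input $(x_0,y)$. By $E_1$ privacy, they have probability at most $0.03$ on input $(x,y)$. Thus $\PP(\mathcal{E}_x)\ge0.94$. Finally, put
\begin{align}
A_x(\tau_1,\tau_2)=\Gamma^{-1}\mathbf{1}_{\mathcal{E}_x}\sum_{\hat{o}}\phi(\hat{o})c_x(\tau_1,\tau_2,\hat{o}).
\end{align}
Then \eqref{eq:factor} gives \eqref{eq:g}, and \eqref{eq:event} gives \eqref{eq:sums}. \hfill$\blacksquare$

For inadmissible $y$, we set $g$, $u$ and $v$ to zero. We always take $\phi(\bot)=0$. We write $g$ for $g(X,Y)$, and $g_z=\E[g\mid Z=z]$.

\subsubsection{Joining Executions into a Walk}
For a complex $w$ with $|w|\le1$, let $\chi(x,y)=w^{|x\cap y|}$. For an integer $m\ge1$, define the bias of $4m$ client inputs as
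\begin{align}
\beta(x_1,\ldots,x_{4m})=\Big|\E_Y\prod_{i=1}^{2m}\chi(x_{2i-1},Y)\overline{\chi(x_{2i},Y)}\Big|.
\end{align}

\begin{lemma}\label{lem:walk}
Let $\alpha\ge0$. Suppose that $\beta>\alpha^{4m}$ with probability at most $\delta$ on $4m$ independent copies of $X$. Then
\begin{align}
\big|\E[w^Zg]\big|\le\Gamma\Big(\alpha+\big(4^V\sqrt{\delta}\big)^{1/(4m)}\Big).
\end{align}
\end{lemma}

\emph{Proof:}
Fix $\mathcal{S}$ and drop it from the notation. By \eqref{eq:sums}, we may restrict to the supports of $\nu_1,\nu_2$. Define $T_y:L^2(\nu_2)\to L^2(\nu_1)$ by
\begin{align}
(T_yv)(\tau_1)=\sum_{\tau_2}\frac{\E_X[\chi(X,y)A_X(\tau_1,\tau_2)]}{\nu_1(\tau_1)}\,v(\tau_2).
\end{align}
Let $r_y=\langle u_y,T_yv_y\rangle=\E_X[\chi(X,y)u_y^TA_Xv_y]$. Both $u_y$ and $v_y$ have norm at most $1$. By Cauchy--Schwarz, and then Jensen's inequality on the spectrum of $T_yT_y^*$,
\begin{align}\label{eq:power}
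|r_y|^{2m}\le\langle u_y,T_yT_y^*u_y\rangle^m\le\langle u_y,(T_yT_y^*)^mu_y\rangle.
\end{align}

We express the right side through a walk that does not depend on $y$. Draw $W_0\sim\nu_1$, and independently draw copies $\mathbf{X}=(X_1,\ldots,X_{2m})$ of $X$. At an odd step $i$, move from $\tau_1$ to $\tau_2$ with probability $|A_{X_i}(\tau_1,\tau_2)|/\nu_1(\tau_1)$. At an even step $i$, move from $\tau_2$ to $\tau_1$ with probability $|A_{X_i}(\tau_1,\tau_2)|/\nu_2(\tau_2)$. By \eqref{eq:sums}, these probabilities sum to at most $1$. With the remaining probability, the walk is killed.

Let $\xi$ be the product of the phases of the entries traversed, conjugated at even steps. If the walk is killed, set $\xi=0$ and $W_{2m}=W_0$. With
\begin{align}
\Phi(\mathbf{X},y)=\prod_{i=1}^m\chi(X_{2i-1},y)\overline{\chi(X_{2i},y)},
\end{align}
the right side of \eqref{eq:power} equals $\E[u_y(W_0)u_y(W_{2m})\,\xi\,\Phi(\mathbf{X},y)]$.

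The databases' answers now enter only through the endpoints $J=(W_0,W_{2m})$. Since $|u_y|\le1$ pointwise, Cauchy--Schwarz gives
\begin{align}
|r_y|^{4m}\le\E_J\big|\E[\xi\,\Phi(\mathbf{X},y)\mid J]\big|^2.
\end{align}
Expand the square using a second walk, with inputs $\mathbf{X}'$, that is a conditionally independent copy of the first given $J$. Reversing the order of $\mathbf{X}'$ conjugates $\Phi$. Averaging over $Y$ and using $|\xi|\le1$, we get
\begin{align}\label{eq:twowalks}
\E_Y|r_Y|^{4m}\le\E\,\beta(\mathbf{X},\mathbf{X}'_{\mathrm{rev}}).
\end{align}

Let $\pi_j=\PP(J=j)$. Conditioning on $J=j$ multiplies the probability of each value of $\mathbf{X}$ by at most $1/\pi_j$. Hence, for the two walks,
\begin{align}
\PP(J=j,\ \beta>\alpha^{4m})\le\min\{\pi_j,\delta/\pi_j\}\le\sqrt{\delta}.
\end{align}
There are at most $4^V$ values of $J$, and $\beta\le1$. So \eqref{eq:twowalks} is at most $\alpha^{4m}+4^V\sqrt{\delta}$. Take $4m$-th roots to bound $|\E_Yr_Y|$, average over $\mathcal{S}$, and apply \eqref{eq:g}. \hfill$\blacksquare$

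The cells of $Y$ are independent, so $\beta$ is a product over cells. A cell picked by $a$ odd-numbered and $b$ even-numbered inputs contributes the factor
\begin{align}\label{eq:cell}
|1-\rho+\rho w^a\bar{w}^b|\le1.
\end{align}
Write $\|\omega\|$ for the distance from a real $\omega$ to the nearest integer. We will also use
\begin{align}\label{eq:circle}
|1-\rho+\rho e^{2\pi\mathrm{i}\omega}|&=\big(1-4\rho(1-\rho)\sin^2\pi\omega\big)^{1/2}\nonumber\\
&\le e^{-4\rho\|\omega\|^2}.
\end{align}

\begin{lemma}\label{lem:gen}
If $V\le\theta^2k/400$, then for all $|w|\le1$,
\begin{align}
\big|\E[w^Zg]\big|\le\Gamma\Big(|1-\rho+\rho w|^{(1-\theta)p}+e^{-3\lambda}\Big).
\end{align}
\end{lemma}

\emph{Proof:}
Let $m=\lfloor\theta B/60\rfloor$, so that $m\ge\theta B/120$ by \eqref{eq:low}. Expose the $4mp$ picks of $4m$ independent inputs one at a time. Given the past, a pick repeats an earlier cell with probability at most $4m/B\le\theta/15$. By the Chernoff bound, there are at least $2\theta mp$ repeats with probability at most
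\begin{align}
(2e/15)^{2\theta mp}\le e^{-2\theta mp}=:\delta.
\end{align}
A cell picked $j\ge2$ times accounts for at least $j/2$ repeats. So, outside this event, at least $4mp(1-\theta)$ cells are picked exactly once. By \eqref{eq:cell}, Lemma~\ref{lem:walk} applies with $\alpha=|1-\rho+\rho w|^{(1-\theta)p}$.

Since $V\le0.3\,\theta mp$, we have $4^V\sqrt{\delta}\le e^{-\theta mp/2}$. The $4m$-th root of this bound is $e^{-\theta p/8}\le e^{-3\lambda}$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:opt}}
Take $\theta=1/4$ and $\lambda=20D$. Then \eqref{eq:room} holds if $c$ is small. Let $\phi$ indicate that the output is an element of $[K]\setminus[k]$.

The scheme is exact, so $g=0$ whenever $Z>0$. If $Z=0$ and $Y$ is admissible, then $g\ge0.94-0.02$. Thus $g_0\ge0.9$, and
\begin{align}
\E[(-1)^Zg]=g_0(1-\rho)^p\ge0.9\,e^{-1.02\lambda}.
\end{align}
If $V\le k/6400$, Lemma~\ref{lem:gen} with $w=-1$ gives
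\begin{align}\label{eq:parity}
\big|\E[(-1)^Zg]\big|\le2\Gamma e^{-1.5\lambda}.
\end{align}
Together these imply $e^{9.6D}\le223\cdot4^D$, which is false for $D\ge1$.

Therefore $V>k/6400$, and \eqref{eq:k} gives $V=\Omega(\min\{K,P_1P_2/D\})$. This minimum is at least $P\ge D/c$. For small $c$, subtracting $D+1$ from $V$ changes only the constant. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:car}(a)}
For $|w|=1$, take $\phi(\hat{o})=\bar{w}^{\,\hat{o}-|F_1\cap F_2|}$. For admissible $Y$, the real part of $w^Zg$ is at least $0.92-0.02$. Hence
\begin{align}\label{eq:corr}
\big|\E[w^Zg]\big|\ge0.8.
\end{align}
With the parameters of the previous proof and $w=-1$, this also contradicts \eqref{eq:parity}. So \eqref{eq:opt} holds for CAR. This proves \eqref{eq:car} when $\Lambda=P_1P_2/(KD)$ is at most any fixed constant.

Now let $\Lambda$ be large. Take $\theta=1/4$ and $\lambda=\lfloor10^{-5}P_1P_2/(16K)\rfloor$. Then \eqref{eq:room} holds and $k\ge K/128$. Put
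\begin{align}
s=\Big\lfloor\Big(\frac{\lambda}{2^{18}D}\Big)^{1/3}\Big\rfloor,\qquad m=sB,\qquad w=e^{2\pi\mathrm{i}\sqrt{2}}.
\end{align}
Here $s=\Theta(\Lambda^{1/3})$, so we may assume $s\ge2^{17}$. For $4m$ independent inputs, let $\Delta_j$ be the number of odd-numbered inputs that pick cell $j$, minus the number of even-numbered ones. Let $\delta$ be the probability that $\Delta_j=0$ for at least $k/2$ cells.

To bound $\delta$, replace the $2k$ pick counts by independent Poisson variables of mean $2s$. Each $\Delta_j$ then vanishes independently, with probability at most $s^{-1/2}$. The true distribution is recovered by conditioning $2p$ independent block totals to equal their mean $2m$. Each does so with probability at least $1/(e\sqrt{2m})$. Using $B\ge240$,
\begin{align}
\delta\le(2e^2sB)^p\,2^ks^{-k/4}\le4^ks^{k/240-k/4}\le s^{-k/8}.
\end{align}

There are $4sk$ picks, so at most $k/4$ cells have $|\Delta_j|>16s$. With probability $1-\delta$ or more, at least $k/4$ cells therefore have $1\le|\Delta_j|\le16s$. For a positive integer $a$, let $b$ be the integer nearest to $a\sqrt{2}$. Then
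\begin{align}
\|a\sqrt{2}\|=\frac{|2a^2-b^2|}{a\sqrt{2}+b}\ge\frac{1}{4a}.
\end{align}
By \eqref{eq:cell} and \eqref{eq:circle}, those cells give
\begin{align}
\beta\le\exp\Big(-\frac{\rho k}{2^{12}s^2}\Big)=\exp\Big(-\frac{4m\lambda}{2^{14}s^3}\Big)\le\big(e^{-16D}\big)^{4m}.
\end{align}

Suppose that $V\le(k/64)\log s$. Then
\begin{align}
\big(4^V\sqrt{\delta}\big)^{1/(4m)}\le s^{-p/(128s)}\le e^{-16D}.
\end{align}
Lemma~\ref{lem:walk} gives $|\E[w^Zg]|\le2\Gamma e^{-16D}$, which contradicts \eqref{eq:corr}. Hence $V=\Omega(K\log\Lambda)$. Since $D\le cK$, the same holds for $U$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:car}(b)}
Take $\theta=1/4$ and $\lambda=C_1D$, for a large integer $C_1$ fixed below. For small $c$, both \eqref{eq:room} and $\lambda\le t$ hold. Let $\phi$ indicate the output ``$M\ge t$'', which is correct exactly when $Z\ge\lambda$. Then $0\le g_z\le1$, $g_{\lambda-1}\le0.02$ and $g_\lambda\ge0.9$.

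The mode of $Z$ is $\lambda$. Its probability $\pi_*$ is at least $1/(4\lambda)$, because $\PP(Z<2\lambda)\ge1/2$. The sequence $a_z=\PP(Z=z)g_z$, extended by zero to $\mathbb{Z}$, satisfies
\begin{align}\label{eq:jump}
0\le a_z\le\pi_*,\qquad a_\lambda-a_{\lambda-1}\ge0.88\,\pi_*.
\end{align}
Suppose that $V\le k/6400$. By Lemma~\ref{lem:gen} and \eqref{eq:circle},
\begin{align}\label{eq:band}
\Big|\sum_za_ze^{2\pi\mathrm{i}\omega z}\Big|\le2\Gamma e^{-3\lambda\omega^2},\qquad|\omega|\le1/2.
\end{align}

We show that this decay rules out the jump in \eqref{eq:jump}. Fix a Schwartz function $\psi$ whose Fourier transform $\widehat{\psi}$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Let $\omega_0=\min\{1/4,\,1/(2\|\psi'\|_1)\}$ and $\kappa_z=\omega_0\psi(\omega_0z)$. By Poisson summation, the Fourier series of $\kappa$ equals $\widehat{\psi}(\omega/\omega_0)$ for $|\omega|\le1/2$. Fourier inversion and \eqref{eq:band} give
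\begin{align}
\|a-a*\kappa\|_\infty\le2\Gamma e^{-3\lambda\omega_0^2}.
\end{align}

Also, $\sum_z|\kappa_z-\kappa_{z-1}|\le\omega_0\|\psi'\|_1\le1/2$. So consecutive values of $a*\kappa$ differ by at most $\pi_*/2$. With \eqref{eq:jump}, this yields
\begin{align}
\frac{0.38}{4\lambda}\le4\Gamma e^{-3\lambda\omega_0^2},
\end{align}
which is false for all $D\ge1$ once $C_1$ is large. Hence $V>k/6400$, and we conclude as in Theorem~\ref{thm:opt}. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:err}}
We approximate the acceptance probability by a low-degree polynomial, following the idea of Razborov's bound for quantum disjointness \cite{Razborov}. Take $\lambda=10^4D^2$ and $\theta=1/(10^4D)$. Then \eqref{eq:room} follows from $D^4\le cP$. With $\phi$ as in the proof of Theorem~\ref{thm:opt}, we have $0.9\le g_0\le1$, and $0\le g_z\le0.02$ for $z\ge1$. Define
\begin{align}
H(w)=\frac{\E[w^Zg]}{(1-\rho+\rho w)^p}.
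\end{align}
For $w\in[0,1]$, $H(w)$ is the mean of $g_z$ under $z\sim\mathrm{Bin}(p,\mu)$, where $\mu=\rho w/(1-\rho+\rho w)\ge\rho w$. So $0\le H\le1$ on $[0,1]$, and
\begin{align}
H(0)\ge0.9,\qquad H(3/\lambda)\le e^{-3}+0.02<0.1.
\end{align}

Suppose that $V\le\theta^2k/400$. On the closed unit disc, $|1-\rho+\rho w|\ge e^{-3\rho}$. So $H$ is analytic there, and Lemma~\ref{lem:gen} gives
\begin{align}
|H(w)|\le\Gamma(e^{3\theta\lambda}+1)=\Gamma(e^{3D}+1)\le2^{15D}.
\end{align}
By Cauchy's estimate, the Taylor polynomial $\widetilde{H}$ of degree $20D$ is within $2^{-5D}\le1/32$ of $H$ on $[0,1/2]$. Thus $\widetilde{H}$ drops by at least $0.7$ between $0$ and $3/\lambda$.

Markov's inequality for polynomials states that a real polynomial of degree $d$, bounded by $A$ on an interval of length $I$, has derivative at most $2d^2A/I$ in absolute value there. Hence $|\widetilde{H}'|\le2000D^2$ on $[0,1/2]$. The drop is then at most $6000D^2/\lambda=0.6$, a contradiction.

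Therefore $V>\theta^2k/400=\Omega(\min\{K/D^2,P_1P_2/D^4\})$. This minimum is at least $D^2/c$, so for small $c$ the same bound holds for $U$. \hfill$\blacksquare$

\section{Conclusion}

We determined, up to polylogarithmic factors, the upload needed for exact optimization with feasible set privacy from two databases. The result applies to sets of at most $0.9K$ elements, a small constant $\epsilon$, and downloads between $\mathrm{polylog}\,K$ and $cP$. The answer, $\min\{K,P_1P_2/D\}$, also governs the cardinality and a range of threshold tests. The incidence vectors of \cite{MU} are nearly optimal when $P_1P_2\ge KD$, and hashing is nearly optimal otherwise.

Two gaps remain. If an optimization scheme may return wrong solutions, our bounds differ by powers of $D$. If $\epsilon=0$ and $P_1P_2\ll KD$, the converse still holds, but we have no matching scheme.

\end{document}
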